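\documentclass[letterpaper,10pt,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{\bf On the Connectivity of Unions of Random Graphs\\ with Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many convergence results for multi-agent systems require a union of communication graphs to be connected. For random graphs, the probability of this event has been bounded using a few moments of the Laplacian, but such bounds are very conservative. We show that polylogarithmically many moments determine this probability on every network. To do so, we solve two problems. The first concerns how abruptly a union can become connected. For $n$ nodes and independent links with arbitrary probabilities, we bound all derivatives of the probability of connectedness, and we find that its threshold window always has relative width at least of order $1/\log^2 n$. The second concerns how much independence is needed. For $m$ links with arbitrary probabilities, every $O(\log^2 n\,\log(nm/\eps))$-wise independent distribution gives the same probability of connectedness as independent links do, up to an error $\eps$. This holds even inside the threshold window, and it is optimal up to the factor $\log^2 n$. We also obtain a pseudorandom generator for all-terminal reliability with polylogarithmic seed length, and we show that limited independence determines the whole law of the connected components when there are few of them.
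\end{abstract}

\section{Introduction}

Consensus and distributed optimization algorithms are often analyzed under the assumption that the communication graphs seen over a window of time have a connected union \cite{jlm,no}. Unreliable communications are naturally modeled by random graphs \cite{hm}, and one then needs to know how likely the union is to be connected.

Hale \cite{hale} studied this question for Erd\H{o}s-R\'enyi graphs by computing low moments of the Laplacian and applying the Paley-Zygmund inequality to the algebraic connectivity; see also \cite{bjorkman}. The final bounds in \cite{hale} use two moments. They become informative when each edge lies in the union with probability about $2/3$, although probability about $(\log n)/n$ already gives connectedness on $n$ nodes \cite{er}. A loss of this size cannot be avoided with two moments, because pairwise independent edges of probability $1/2$ can form a graph that is almost always disconnected \cite{an}. It is natural to ask how many moments are needed to remove the loss. This is the same as asking how much independence among the links is needed, which matters whenever independence can be trusted only for small groups of links, or when the links are scheduled from a short shared seed.

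This paper answers the question for arbitrary topologies and for unequal, time-varying link probabilities, two extensions of the model that were proposed in \cite{hale}. Our main result, Theorem~\ref{thm:main}, states that if $m$ possible links on $n$ nodes are $k$-wise independent with
\[
k\ \geq\ C\log^2 n\,\log(nm/\eps),
\]
then the probability of connectedness is within $\eps$ of its value for independent links. Here $C$ is an absolute constant. To prove this, we first solve a problem about independent links: Theorem~\ref{thm:smooth} shows that no union of independent copies of such a graph passes from disconnected to connected within a relative window narrower than order $1/\log^2 n$.

The closest earlier results give sufficient conditions for connectedness with high probability. Alon and Nussboim \cite{an} showed that, on the complete graph, $O(\log n)$-wise independence suffices once the edge probability exceeds the threshold by a constant factor. Doron, Murtagh, Vadhan, and Zuckerman \cite{dmvz} treated sampling by effective resistances. Putterman, Vadhan, and Zaripov \cite{pvz} treated sampling at rate $1/2$ in graphs whose minimum cut is a large multiple of $\log m$. None of these results determines the probability of connectedness near the threshold. Benjamini, Gurel-Gurevich, and Peled \cite{bgp} showed that this distinction is substantial. For a majority of majorities, pairwise independence locates the threshold, while polynomially large independence is needed at the threshold itself. Polylogarithmic independence is known to suffice for constant-depth circuits of polynomial size \cite{bazzi,braverman}, but connectivity is not computed by such circuits \cite{fss}. As for the threshold window, results for general networks such as \cite{margulis,aldous} bound its width from above, and we need a bound from below. We are not aware of an earlier polylogarithmic bound for either of our problems on general networks.

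Our proof has two parts. We first show that if a union has few components, then the links between those components very probably have small total weight. This makes the effect of slightly shortening or lengthening the time window very smooth. We then show that shortening the window turns the indicator of connectedness into a function that is close to a low-degree polynomial, and that this polynomial nearly vanishes on disconnected graphs under every distribution of limited independence. Lengthening the window has the complementary effect. Smoothness allows us to extrapolate back to the original window from both sides.

Several of the tools are classical. The continuous-time merging of components goes back to Lomonosov and Polesskii \cite{lp} and Karger \cite{karger}. The pairing of paths with cuts in Lemma~\ref{lem:pair} is the span program for connectivity \cite{kw}. The damping of high degrees by noise is standard \cite{odonnell}, and it was combined with limited independence in \cite{hlv}. In that work the noise is added to the distribution, whereas here it appears only in the analysis. All of our bounds hold for each fixed $n$, though the constants are large and have not been optimized.

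Section~\ref{sec:review} fixes the model and states the two problems. Section~\ref{sec:moments} bounds the weight between components, and Section~\ref{sec:main} uses that bound to solve both problems. Section~\ref{sec:examples} gives consequences and examples, and Section~\ref{sec:conclusion} concludes.

\section{Review of Random Graphs and Problem Statements}\label{sec:review}

This section introduces networks, the two kinds of randomness that we compare, and the problems to be solved. We write $[m]=\{1,\dots,m\}$. Logarithms are natural unless a base is shown. Throughout, $n\geq3$ and $\ell:=\log n>1$.

\subsection{Networks and Unions}

A \emph{network} consists of a set $V$ of $n$ nodes and of $m$ undirected \emph{links}, indexed by $[m]$. Each link joins two distinct nodes, and parallel links are allowed. A vector $x\in\{0,1\}^m$ defines the graph $G(x)$ on $V$ whose edges are the \emph{active} links, namely those with $x_i=1$. Let $\Pi(x)$ be the partition of $V$ into components of $G(x)$, let $\kappa(x)$ be the number of components, and let
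\[
f(x):=\one[\kappa(x)=1].
\]
Thus $f(x)=1$ exactly when the algebraic connectivity $\lambda_2$ of $G(x)$ is positive. Our proofs use $n$ and $m$ only as upper bounds, so they also cover networks with fewer nodes or links.

A union $U_N=G_1\cup\dots\cup G_N$ of graphs on $V$ can be written as $G(x)$ in two ways. One may use a link for each pair of nodes and each time step, so that $m\leq N\binom n2$. One may also use a single link for each pair, active when that pair is an edge of $U_N$, so that $m\leq\binom n2$. Our results apply to both descriptions.

\subsection{Random Graphs}

Fix arbitrary probabilities $p_1,\dots,p_m\in(0,1)$. Let $\mu$ be the distribution on $\{0,1\}^m$ under which the links are independent and link $i$ is active with probability $p_i$.

\begin{definition}
A distribution $\nu$ on $\{0,1\}^m$ is \emph{$k$-wise independent} if every set of at most $k$ coordinates has the same joint law under $\nu$ as under $\mu$. \hfill$\triangle$
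\end{definition}

Equivalently, every polynomial of degree at most $k$ has the same expectation under $\nu$ and $\mu$. For a network without parallel links, this says that the entries of the Laplacian have the same joint moments up to order $k$.

It will be useful to place $\mu$ in a continuous family. Give link $i$ the \emph{weight}
\[
w_i:=-\log(1-p_i),
\]
and attach to the links independent Poisson processes with rates $w_i$. Let $X_t\in\{0,1\}^m$ indicate the links that have had an arrival by time $t$. Then $X_1$ has law $\mu$, and $G(X_N)$ is distributed as the union of $N$ independent copies of $G(X_1)$. We write
\[
R(t):=\E[f(X_t)].
\]
For $S\subseteq V$, let $w(S)$ be the total weight of the links with exactly one endpoint in $S$. Finally, let
\[
\Lambda(x):=\frac12\sum_{K\in\Pi(x)}w(K)
\]
be the total weight of the links between different components. The number $\kappa(X_t)$ decreases in steps of one, at rate $\Lambda(X_t)$.

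\subsection{Problem Statement}

The first problem asks how quickly the probability of connectedness can change as graphs are added to a union.

\begin{problem}\label{prob:smooth}
For each $r\geq1$, bound $t^r|R^{(r)}(t)|$ uniformly over all $t>0$, all networks on $n$ nodes, and all link probabilities. \hfill$\lozenge$
\end{problem}

The second asks how many moments determine this probability.

\begin{problem}\label{prob:main}
Given $\eps\in(0,1)$, find $k$ such that $|\nu(f=1)-\mu(f=1)|\leq\eps$ for every network, all link probabilities, and every $k$-wise independent $\nu$. \hfill$\lozenge$
\end{problem}

\section{Moments of the Weight Between Components}\label{sec:moments}

This section shows that $\Lambda(X_t)$ is small whenever $\kappa(X_t)$ is small. The idea is as follows. If components merge slowly at some moment, then many of them will still be isolated at the end. A union that ends with few components must therefore have merged quickly at all times, and so it already had few components a little before the end. A heavy cut between those few components would have been crossed in the time that remained.

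\subsection{Components That Remain Isolated}

We use the following case of Finner's inequality.

\begin{lemma}\label{lem:finner}
Let $Y_1,\dots,Y_a$ be non-negative functions of finitely many independent random variables. Suppose that each variable is an argument of at most two of the functions. Then $\E[\prod_jY_j]\leq\prod_j\E[Y_j^2]^{1/2}$.
\end{lemma}
\emph{Proof:} See \cite{finner}. \done

\begin{lemma}\label{lem:survive}
Let $u\geq1$ and $s\in[0,1)$, and suppose that $x$ satisfies
\begin{equation}\label{eq:slow}
\kappa(x)\exp\left(-\frac{2(1-s)\Lambda(x)}{\kappa(x)}\right)\geq5u.
\end{equation}
Then $\P[\kappa(X_1)\leq u\mid X_s=x]\leq e^{-u}$.
\end{lemma}
\emph{Proof:} For $K\in\Pi(x)$, let $I_K$ indicate that no link leaving $K$ has an arrival in $(s,1]$, and let $Z=\sum_KI_K$. Then $Z\leq\kappa(X_1)$. By Jensen's inequality and \eqref{eq:slow},
\[
\E[Z]=\sum_Ke^{-(1-s)w(K)}\geq5u.
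\]
Each link affects at most two of the indicators, so Lemma~\ref{lem:finner} gives
\[
\E[e^{-Z}]\leq\prod_K\big(1-(1-e^{-2})\E[I_K]\big)^{1/2}\leq e^{-0.4\,\E[Z]}\leq e^{-2u}.
\]
Hence $\P[Z\leq u]\leq e^u\,\E[e^{-Z}]\leq e^{-u}$. \done

Next we show that the number of components is unlikely to collapse at the last moment.

\begin{lemma}\label{lem:early}
Let $s_0=1-1/(9\ell^2)$. For every integer $u\geq1$,
\[
\P\big[\kappa(X_1)\leq u\ \text{ and }\ \kappa(X_{s_0})>15u\big]\leq2e^{-u}.
\]
\end{lemma}
\emph{Proof:} We may assume that $n>15u$. Let $\sigma$ be the first $s\in[0,s_0]$ at which $x=X_s$ satisfies \eqref{eq:slow}, with $\sigma=\infty$ if there is none. A first such time exists by right-continuity. The strong Markov property and Lemma~\ref{lem:survive} give
\[
\P[\sigma\leq s_0,\ \kappa(X_1)\leq u]\leq e^{-u}.
\]
Let $\tau$ be the first time at which $\kappa(X_s)\leq15u$. It remains to show that $\P[\sigma>s_0,\ \tau>s_0]\leq e^{-u}$.

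Put $\gamma(j)=j\log(j/(5u))$, and note that $\gamma(j)\geq j$ for $j\geq15u$. For $s<\min\{\sigma,\tau,s_0\}$, the failure of \eqref{eq:slow} means that
\begin{equation}\label{eq:fast}
\Lambda(X_s)>\frac{\gamma(\kappa(X_s))}{2(1-s)}.
\end{equation}
Define
\[
\Phi(j)=\prod_{15u<i\leq j}\left(1-\frac u{\gamma(i)}\right)^{-1},\qquad M_s=(1-s)^{-u/2}\,\Phi(\kappa(X_s)).
\]
Then $\Phi\geq1$, and $\Phi(j)-\Phi(j-1)=u\Phi(j)/\gamma(j)$ for $j>15u$. Before time $\min\{\sigma,\tau,s_0\}$, the drift of $M_s$ is therefore
\[
uM_s\left(\frac1{2(1-s)}-\frac{\Lambda(X_s)}{\gamma(\kappa(X_s))}\right),
\]
which is negative by \eqref{eq:fast}. Thus $M$, stopped at that time, is a bounded supermartingale. On the event $\{\sigma>s_0,\ \tau>s_0\}$ its final value is at least $(3\ell)^u$, and so
\[
\P[\sigma>s_0,\ \tau>s_0]\leq\Phi(n)\,(3\ell)^{-u}.
\]
Since $-\log(1-z)\leq z+z^2$ for $0\leq z\leq1/2$,
\[
\log\Phi(n)\leq u\int_{15u}^n\frac{dz}{z\log(z/(5u))}+\sum_{i>15u}\frac{u^2}{i^2}\leq u\log\ell+\frac u{15}.
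\]
The probability is thus at most $(e^{1/15}/3)^u\leq e^{-u}$. \done

\subsection{Tails and Moments}

We can now bound the weight between components.

\begin{theorem}\label{thm:light}
For every network, all link probabilities, every $t>0$, and every integer $u\geq1$,
\[
\P\big[\kappa(X_t)\leq u\ \text{ and }\ t\Lambda(X_t)\geq216\,u\ell^2\big]\leq3e^{-u}.
\]
\end{theorem}
\emph{Proof:} After multiplying all weights by $t$, we may take $t=1$. By Lemma~\ref{lem:early}, it suffices to show that $\Lambda(X_1)\geq216u\ell^2$ has conditional probability at most $e^{-u}$, given any value of $X_{s_0}$ with at most $15u$ components.

Suppose that $\Lambda(X_1)\geq216u\ell^2$. If $S$ is a uniformly random union of components of $G(X_1)$, then $w(S)$ has mean $\Lambda(X_1)/2$. Some such union therefore has $w(S)\geq108u\ell^2$. This set $S$ is also a union of components of $G(X_{s_0})$, and no link leaving it has an arrival in $(s_0,1]$. There are at most $2^{15u}$ candidates for $S$, so the conditional probability is at most
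\[
2^{15u}\exp\big(-108u\ell^2(1-s_0)\big)=2^{15u}e^{-12u}\leq e^{-u}.
\]
\done

\begin{corollary}\label{cor:moments}
For every $t>0$ and every integer $r\geq1$,
\[
\E\big[\Lambda(X_t)^r\,\one[\kappa(X_t)\leq r+1]\big]\leq r!\,(3456\,\ell^2/t)^r.
\]
\end{corollary}
\emph{Proof:} Let $Y=t\Lambda(X_t)\one[\kappa(X_t)\leq r+1]/(216\ell^2)$. Theorem~\ref{thm:light} gives $\P[Y\geq u]\leq3e^{-u}$ for all integers $u\geq r+1$. Hence
\[
\E[e^{Y/2}]\leq e^{(r+1)/2}+\sum_{u\geq2}3e^{-u}e^{(u+1)/2}\leq e^r+5\leq8^r.
\]
Because $Y^r\leq2^rr!\,e^{Y/2}$, we obtain $\E[Y^r]\leq16^rr!$. \done

\section{Connectivity of Unions with Limited Independence}\label{sec:main}

This section turns Corollary~\ref{cor:moments} into solutions of both problems. For a function $a$ on $\{0,1\}^m$ and $t>0$, define
\[
T_ta(x):=\E[a(X_t)\mid X_1=x],\qquad g_t:=T_tf.
\]
Thus $0\leq g_t\leq1$ and $g_1=f$. First we show that $g_t$ varies smoothly with $t$. Second we approximate $g_t$ by a polynomial that respects connectedness under limited independence. Third we combine these two facts.

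\subsection{Changing the Length of the Union}

For $t\leq1$, given $X_1=x$, each active link is active in $X_t$ independently with probability $(1-e^{-tw_i})/(1-e^{-w_i})$. For $t\geq1$, each inactive link becomes active independently with probability $1-e^{-(t-1)w_i}$. Hence $t\mapsto g_t(x)$ is smooth on $(0,1]$ and on $[1,\infty)$, with one-sided derivatives at $t=1$. Set $C_0:=6912$.

\begin{lemma}\label{lem:deriv}
For every integer $r\geq1$ and every positive $t\neq1$,
\[
\|\partial_t^rg_t\|_{L^1(\mu)}\leq r!\,(C_0\ell^2/t)^r.
\]
\end{lemma}
\emph{Proof:} Write $x^{+i}$ for $x$ with link $i$ made active, and put $D_ia(x)=a(x^{+i})-a(x)$. These operators commute. Let
\[
\Delta_r(x)=\sum_{i_1,\dots,i_r\in[m]}w_{i_1}\cdots w_{i_r}\,\big|D_{i_1}\cdots D_{i_r}f(x)\big|.
\]
Each iterated difference has absolute value at most $2^r$. It vanishes if $\kappa(x)>r+1$, because $r$ more links cannot then connect the graph. It also vanishes if one of its links $i$ has both endpoints in one component of $G(x)$, because $D_if$ is then zero at every $x'\geq x$. Therefore $\Delta_r\leq2^r\Lambda^r\one[\kappa\leq r+1]$. By Corollary~\ref{cor:moments}, it is enough to prove that
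\begin{equation}\label{eq:L1}
\|\partial_t^rg_t\|_{L^1(\mu)}\leq\E[\Delta_r(X_t)].
\end{equation}

Suppose that $t>1$. The generator of $(X_t)$ is $\mathcal A=\sum_iw_iD_i$, so $\partial_t^rg_t=T_t(\mathcal A^rf)$. Since $|\mathcal A^rf|\leq\Delta_r$, this gives \eqref{eq:L1}.

Suppose that $t<1$. The pair $(X_t,X_1)$ has the law of $(Y_t,\,Y_t\vee Z_{1-t})$, where $Y$ and $Z$ are independent copies of the process and $\vee$ is the coordinatewise maximum. Let $\psi$ and $a$ be any functions. We differentiate $\E[\psi(Y_t\vee Z_{1-t})a(Y_t)]$ by applying the generator to $Y$ and subtracting the generator applied to $Z$. The result is
\[
\frac d{dt}\E[\psi(X_1)a(X_t)]=\sum_iw_i\,\E\big[\psi(X_1^{+i})\,D_ia(X_t)\big].
\]
Each expectation on the right has the same form as the one on the left, so the identity can be iterated. If $|\psi|\leq1$, then $r$ iterations starting from $a=f$ give
\[
\big|\E_\mu[\psi\,\partial_t^rg_t]\big|=\left|\frac{d^r}{dt^r}\E[\psi(X_1)f(X_t)]\right|\leq\E[\Delta_r(X_t)].
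\]
Maximizing over $\psi$ proves \eqref{eq:L1}. \done

\subsection{Polynomials That Respect Connectedness}

Let $a^{\leq d}$ be the orthogonal projection in $L^2(\mu)$ of $a$ onto the polynomials of degree at most $d$, and let $a^{>d}=a-a^{\leq d}$. Put
\[
\rho(t):=\min\{t,1/t\}^{1/2}.
\]

\begin{lemma}\label{lem:decay}
If $|a|\leq1$, then $\|(T_ta)^{>d}\|_{L^2(\mu)}\leq\rho(t)^{d+1}$.
\end{lemma}
\emph{Proof:} For $J\subseteq[m]$, let $\chi_J^t$ be the product of the coordinates in $J$, each standardized to mean zero and variance one under the law of $X_t$. These functions form an orthonormal basis for that law. The pairs $(X_{t,i},X_{1,i})$ are independent, so
\[
T_t\chi_J^t=\Big(\prod_{i\in J}\rho_i\Big)\chi_J^1,
\]
where $\rho_i$ is the correlation of the $i^{th}$ pair. For times $s\leq s'$, the squared correlation of $X_{s,i}$ and $X_{s',i}$ is $(e^{sw_i}-1)/(e^{s'w_i}-1)$, which is at most $s/s'$ by convexity. Thus $0\leq\rho_i\leq\rho(t)$, and the claim follows from Parseval's identity. \done

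The next lemma expresses algebraically that a connected graph crosses every cut.

\begin{lemma}\label{lem:pair}
There are functions $a_{v,i}$ and $b_{v,i}$ on $\{0,1\}^m$, indexed by $v\in V$ and $i\in[m]$, such that for all $x$ and $y$ we have $|a_{v,i}(y)|\leq y_i$, $|b_{v,i}(x)|\leq1-x_i$, and
\begin{equation}\label{eq:pair}
f(y)\big(1-f(x)\big)=\sum_{v,i}a_{v,i}(y)\,b_{v,i}(x).
\end{equation}
\end{lemma}
\emph{Proof:} Fix a root $o\in V$ and an orientation of each link. If $G(y)$ is connected, choose for each $v$ a simple path in $G(y)$ from $o$ to $v$. Let $a_{v,i}(y)$ be $1$ or $-1$ if this path uses link $i$ forwards or backwards, respectively. Set $a_{v,i}(y)=0$ in all other cases.

If $G(x)$ is disconnected, let $S$ be the component of $o$, choose a node $v^*\notin S$, and set
\[
b_{v^*,i}(x)=\one[\text{the tail of $i$ is in }S]-\one[\text{the head of $i$ is in }S].
\]
This is zero when link $i$ is active in $x$. Set $b_{v,i}(x)=0$ in all other cases.

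When $f(y)=1$ and $f(x)=0$, the sum in \eqref{eq:pair} telescopes along the path from $o$ to $v^*$ and equals $1$. Otherwise every term is zero. \done

For $t<1$, the function $g_t$ vanishes on disconnected graphs, and $g_t^{\leq d}$ is close to it in $L^2(\mu)$. By itself this says little about $\nu$, which may be supported on a set of very small $\mu$-measure. Lemma~\ref{lem:pair} allows us to carry the vanishing over to $\nu$.

\begin{lemma}\label{lem:transfer}
Let $\nu$ be $(2d+2)$-wise independent. Then
\begin{align*}
\big\|(1-f)\,g_t^{\leq d}\big\|_{L^2(\nu)}&\leq nm\,\rho(t)^{d+1}\quad\text{for }0<t<1,\\
\big\|f\,(1-g_t^{\leq d})\big\|_{L^2(\nu)}&\leq nm\,\rho(t)^{d+1}\quad\text{for }t>1.
\end{align*}
\end{lemma}
\emph{Proof:} Let $t<1$. Fix $x$, and regard both sides of \eqref{eq:pair} as functions of $y$. Apply the linear map $a\mapsto(T_ta)^{\leq d}$ to both sides, and evaluate the result at $x$. This gives
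\[
\big(1-f(x)\big)g_t^{\leq d}(x)=\sum_{v,i}b_{v,i}(x)\,(T_ta_{v,i})^{\leq d}(x).
\]
The absolute value of the left side is therefore at most $\sum_{v,i}|q_{v,i}(x)|$, where
\[
q_{v,i}(x):=(1-x_i)\,(T_ta_{v,i})^{\leq d}(x).
\]
Because $X_t\leq X_1$, the function $T_ta_{v,i}$ vanishes when $x_i=0$. Hence $q_{v,i}=-(1-x_i)(T_ta_{v,i})^{>d}$, and Lemma~\ref{lem:decay} gives $\|q_{v,i}\|_{L^2(\mu)}\leq\rho(t)^{d+1}$. The polynomial $q_{v,i}^2$ has degree at most $2d+2$, so $q_{v,i}$ has the same norm in $L^2(\nu)$. The triangle inequality proves the first bound.

For $t>1$, fix $y$ instead and apply the same map in the variable $x$. Evaluating at $y$ gives
\[
f(y)\big(1-g_t^{\leq d}(y)\big)=\sum_{v,i}a_{v,i}(y)\,(T_tb_{v,i})^{\leq d}(y).
\]
Now $X_t\geq X_1$, so $T_tb_{v,i}(y)=0$ when $y_i=1$. The same argument, applied to the polynomials $y_i(T_tb_{v,i})^{\leq d}(y)$, proves the second bound. \done

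\subsection{Solutions to Problems~\ref{prob:smooth} and \ref{prob:main}}

We begin with the rate at which a union can become connected.

\begin{theorem}\label{thm:smooth} \emph{(Solution to Problem~\ref{prob:smooth})}
For every network, all link probabilities, every $t>0$, and every integer $r\geq1$,
\[
t^r|R^{(r)}(t)|\leq r!\,(C_0\log^2n)^r.
\]
In particular, unions of $N\leq N'$ independent copies of a random graph with independent links satisfy
\[
R(N')-R(N)\leq C_0\log^2n\,\log(N'/N).
\]
\end{theorem}
\emph{Proof:} Since $R(t)=\E_\mu[g_t]$, the first bound follows from Lemma~\ref{lem:deriv} for $t\neq1$. It extends to $t=1$ because $R$ is smooth. Integrating the case $r=1$ gives the second bound. \done

We now prove the main result.

\begin{theorem}\label{thm:main} \emph{(Solution to Problem~\ref{prob:main})}
There is an absolute constant $C$ with the following property. Consider any network with $n$ nodes and $m$ links, any link probabilities, and any $\eps\in(0,1)$. If $\nu$ is $k$-wise independent and
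\[
k\geq C\log^2n\,\log(nm/\eps),
\]
then
\[
\big|\nu(G(x)\text{ is connected})-\mu(G(x)\text{ is connected})\big|\leq\eps.
\]
\end{theorem}
\emph{Proof:} We first approximate $f$ by extrapolating from times below $1$, and separately from times above $1$. Set
\[
r=\lceil\log_2(4/\eps)\rceil,\qquad\delta=\frac1{2112\,C_0\ell^2},\qquad h_j=\delta\Big(1+\frac jr\Big)\quad(0\leq j<r).
\]
The Lagrange coefficients
\[
c_j=\prod_{0\leq i<r,\ i\neq j}\frac{h_i}{h_i-h_j}=\prod_{0\leq i<r,\ i\neq j}\frac{r+i}{i-j}
\]
satisfy $\sum_jc_jP(h_j)=P(0)$ for every polynomial $P$ of degree less than $r$. In particular, $\sum_jc_j=1$. They also satisfy
\begin{equation}\label{eq:coeff}
\sum_j|c_j|\leq\sum_j\frac{(2r)^{r-1}}{j!\,(r-1-j)!}=\frac{(4r)^{r-1}}{(r-1)!}\leq(4e)^r\leq11^r.
\end{equation}
For each choice of sign, define
\[
g^\pm=\sum_jc_j\,g_{1\pm h_j}.
\]
For each $x$, expand $h\mapsto g_{1\pm h}(x)$ at $h=0$ to order $r-1$, using one-sided derivatives and the integral form of the remainder. The constant term is $f(x)$. For $0\leq h\leq2\delta\leq1/2$, Lemma~\ref{lem:deriv} bounds the $L^1(\mu)$ norm of the remainder by
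\[
\frac{h^r}{r!}\cdot r!\,(2C_0\ell^2)^r\leq(4C_0\ell^2\delta)^r.
\]
The coefficients $c_j$ recover the constant term of the Taylor polynomial exactly. By \eqref{eq:coeff}, it follows that $\|f-g^\pm\|_{L^1(\mu)}\leq(44C_0\ell^2\delta)^r$. We also have $|f-g^\pm|\leq1+11^r\leq12^r$ pointwise. Consequently
\begin{equation}\label{eq:approx}
\|f-g^\pm\|_{L^2(\mu)}\leq(528\,C_0\ell^2\delta)^{r/2}=2^{-r}\leq\eps/4.
\end{equation}

Next we pass to polynomials. Let
\[
d=\left\lceil\frac4\delta\log\frac{4\cdot11^r\,nm}\eps\right\rceil,\qquad Q^\pm=(g^\pm)^{\leq d}.
\]
Then $2d+2\leq k$ if $C$ is large enough. For every $j$ we have $\rho(1\pm h_j)\leq(1+\delta)^{-1/2}\leq e^{-\delta/4}$. Lemma~\ref{lem:transfer}, Equation~\eqref{eq:coeff}, and $\sum_jc_j=1$ now give
\begin{equation}\label{eq:vanish}
\|(1-f)Q^-\|_{L^2(\nu)}\leq\eps/4,\qquad\|f(1-Q^+)\|_{L^2(\nu)}\leq\eps/4.
\end{equation}

Finally we compare $\nu$ with $\mu$. The polynomial $Q^+$ has the same $L^2$ norm under both distributions, and it is an orthogonal projection of $g^+$ in $L^2(\mu)$. Writing $f=fQ^++f(1-Q^+)$ and using \eqref{eq:vanish} and \eqref{eq:approx}, we find
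\[
\nu(f=1)^{1/2}\leq\|Q^+\|_{L^2(\nu)}+\frac\eps4\leq\|g^+\|_{L^2(\mu)}+\frac\eps4\leq\mu(f=1)^{1/2}+\frac\eps2.
\]
Likewise, $1-Q^-$ is the projection of $1-g^-$, and so
\[
\nu(f=0)^{1/2}\leq\|1-Q^-\|_{L^2(\nu)}+\frac\eps4\leq\|1-g^-\|_{L^2(\mu)}+\frac\eps4\leq\mu(f=0)^{1/2}+\frac\eps2.
\]
If $\alpha,\beta\in[0,1]$ and $\sqrt\alpha\leq\sqrt\beta+\eps/2$, then $\alpha\leq\beta+\eps$. Applying this to the last two displays completes the proof. \done

Theorem~\ref{thm:main} also holds when some $p_i$ equal $0$ or $1$. To see this, replace those coordinates by independent bits whose probabilities tend to $0$ or $1$.

Because Theorem~\ref{thm:main} holds on every network, it yields more than the probability of one event. When there are few components, limited independence determines which nodes lie in each of them.

\begin{theorem}\label{thm:tv}
There is an absolute constant $C'$ with the following property. Let $j\geq1$ be an integer, let $\eps\in(0,1)$, and let $\nu$ be $k$-wise independent with
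\[
k\geq C'\Big(\big(j+\log(1/\eps)\big)\log^5n+\log^2n\,\log m\Big).
\]
Then the total variation distance between the laws of $\Pi$ under $\nu$ and under $\mu$ is at most $\mu(\kappa>j)+\eps$.
\end{theorem}
\emph{Proof:} We may assume that $\mu(\kappa\leq j)\geq\eps$, since the bound otherwise exceeds one. Let $u=j+\lceil\log(6/\eps)\rceil$ and $W=216u\ell^2$. Let $\mathcal F$ be the set of partitions of $V$ into at most $j$ blocks for which the links between blocks have total weight less than $W$. Theorem~\ref{thm:light} gives
\begin{equation}\label{eq:family}
\mu(\Pi\notin\mathcal F)\leq\mu(\kappa>j)+\eps/2.
\end{equation}

We first bound $|\mathcal F|$. For $\pi\in\mathcal F$, let $Z_\pi(x)$ count the active links between blocks of $\pi$. Since $p_i\leq w_i$, we have $\E_\mu[2^{Z_\pi}]\leq e^W$, and hence $\mu(Z_\pi\geq3W)\leq e^{-W}\leq\eps/2$. The event $\{\kappa\leq j,\ Z_\pi<3W\}$ thus has $\mu$-probability at least $\eps/2$. Now fix $x$ with $\kappa(x)\leq j$, and fix a spanning tree of each component of $G(x)$. A partition with $Z_\pi(x)<3W$ cuts fewer than $3W$ tree edges. It is determined by those edges together with an assignment to blocks of the at most $3W+j$ pieces that remain. There are at most $n^{3W}n^{3W+j}\leq n^{7W}$ possibilities. Averaging over $x$ gives
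\[
|\mathcal F|\leq2n^{7W}/\eps.
\]

Next fix a partition $\pi$ with at least two blocks, and form two auxiliary networks on at most $n$ nodes. For the first, keep only the links inside blocks, choose one node from each block, and identify the chosen nodes. This network is connected exactly when every block is internally connected. For the second, add one new node to the first, and let all the former links between blocks join the new node to the identified node. If $f_1$ and $f_2$ indicate connectedness of these two networks, then
\[
\one[\Pi=\pi]=f_1-f_2.
\]
For the partition with one block, this indicator is simply $f$.

Apply Theorem~\ref{thm:main} to these networks with error $\eps'=\eps^2n^{-7W}/8$, which the assumption on $k$ permits when $C'$ is large enough. We obtain $|\nu(\Pi=\pi)-\mu(\Pi=\pi)|\leq2\eps'$ for every $\pi$. The total variation distance is then
\[
\sum_\pi\max\big\{\mu(\Pi=\pi)-\nu(\Pi=\pi),\,0\big\}\leq\mu(\Pi\notin\mathcal F)+2\eps'|\mathcal F|,
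\]
and \eqref{eq:family} completes the proof. \done

\section{Consequences and Examples}\label{sec:examples}

This section applies the results above and examines how far they could be improved.

\subsection{Examples for Problem~\ref{prob:smooth}}

A union of $N$ independent Erd\H{o}s-R\'enyi graphs with edge probability $p$ is an Erd\H{o}s-R\'enyi graph with edge probability $\hat p=1-(1-p)^N$. If $n\hat p-\log n\to c$, then its probability of being connected tends to $\exp(-e^{-c})$ \cite{er}. The maximum of $tR'(t)$ is therefore at least of order $\log n$ in this example. The bound on the first derivative in Theorem~\ref{thm:smooth} is thus within one logarithmic factor of the best possible.

It is essential that connectedness involves all nodes. Consider the five-link bridge network, and substitute it for each of its own links repeatedly, as in \cite{ms}. The two terminals of a single bridge are joined with probability $2p^2+2p^3-5p^4+2p^5$. This map fixes $p=1/2$ and has derivative $13/8$ there. With $h$ levels there are at most $5^h$ nodes, and the derivative is $(13/8)^h$. Hence the probability that two given nodes are joined can have a polynomially narrow window.

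\subsection{Consequences and Examples for Problem~\ref{prob:main}}

Theorem~\ref{thm:main} shows that the moment method loses nothing once polylogarithmically many joint moments are used.

\begin{corollary}
Let $U_N$ be a union of independent random graphs on $n$ nodes, each with independent edges of arbitrary probabilities, and let $L$ be its Laplacian. There are polynomials $P_-$ and $P_+$ in the entries of $L$, of degree $O(\log^2n\,\log(n/\eps))$, such that
\[
P_-(L)\leq\one[\lambda_2(L)>0]\leq P_+(L)
\]
for every simple graph on these nodes, and $\E[P_+(L)-P_-(L)]\leq2\eps$.
\end{corollary}
\emph{Proof:} Use one link for each pair of nodes. Minimizing $\E_\nu[f]$ over $k$-wise independent $\nu$ is a linear program. Its dual maximizes $\E_\mu[P]$ over polynomials $P\leq f$ of degree at most $k$ \cite{bazzi,bgp}. Theorem~\ref{thm:main} therefore provides $P_-$, and the same argument for the maximum provides $P_+$. \done

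For example, the limit $\exp(-e^{-c})$ above remains valid when the edges of the union are only $C''\log^3n$-wise independent, for a suitable constant $C''$. More generally, one can use a link for each pair and each time step, and apply Theorem~\ref{thm:main} to each of $U_1,\dots,U_N$. This determines, within $\eps$, the distribution function up to time $N$ of the number of graphs needed for connectedness.

Theorem~\ref{thm:main} also gives a single pseudorandom generator that works for all networks.

\begin{corollary}
There is an explicit map from a seed of $O(\log^2n\,\log^2(nm/\eps))$ random bits to numbers $\theta_1,\dots,\theta_m\in[0,1)$, depending only on $n$, $m$, and $\eps$, with the following property. For every network and all link probabilities, activating link $i$ when $\theta_i<p_i$ gives a probability of connectedness within $2\eps$ of $\mu(f=1)$.
\end{corollary}
\emph{Proof:} Let $B=\lceil\log_2(m/\eps)\rceil$, and take the least $k$ allowed by Theorem~\ref{thm:main}. Evaluate a random polynomial of degree less than $k$ over the field with $2^B$ elements at $m$ distinct points. This uses $kB$ bits and gives $k$-wise independent uniform values \cite{joffe}, which we read as multiples of $2^{-B}$ in $[0,1)$. Each $p_i$ is thereby rounded by at most $2^{-B}$. Rounding changes $\mu$ by at most $m2^{-B}\leq\eps$ in total variation, and Theorem~\ref{thm:main} applies to the rounded probabilities. \done

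Finally, independence of order $\log(n/\eps)$ is necessary. This follows from a standard parity construction; compare the discussion of the Tribes function in \cite{bgp}. Let $\eps\leq1/4$ and
\[
N=\left\lfloor\log_2\frac{n-1}{2\eps}\right\rfloor.
\]
Let $G_1,\dots,G_N$ be subgraphs of a path on $n$ nodes, with each edge present at each step with probability $1/2$. Under full independence, the union is disconnected with probability
\[
1-(1-2^{-N})^{n-1}\geq1-e^{-2\eps}>\eps.
\]
Now condition each edge to be present an odd number of times. The $m=N(n-1)$ links remain $(N-1)$-wise independent, and the union is always connected. Theorem~\ref{thm:main} is therefore optimal up to a factor $O(\log^2n)$.

\section{Conclusion}\label{sec:conclusion}

We showed that polylogarithmically many moments determine the probability that a union of random graphs is connected, for every topology and for arbitrary time-varying link probabilities. The key step was a bound on the weight between the last few components, which also limits how narrow a connectivity threshold can be.

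We do not know whether $\log^2n$ can be replaced by $\log n$ in Theorem~\ref{thm:light}. Such an improvement would carry over to Theorems~\ref{thm:smooth} and \ref{thm:main}, and it would show that Erd\H{o}s-R\'enyi graphs have the sharpest connectivity threshold up to a constant factor. Another direction is to allow one random event to activate many links at once, as happens in a broadcast. An event may then affect more than two components, so a replacement for Lemma~\ref{lem:survive} would be needed.

\end{document}
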